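# Randomized Algorithms for Generalized Singular Value Decomposition with Optimal Dependence on the Condition Number

Claude

*Autonomous unpublished manuscript*

**Summary.** Randomized subspace iteration computes a truncated generalized singular value decomposition (GSVD) of a matrix $A$, with weights $S$ and $T$, from matrix-vector products alone. The error bound of Saibaba, Hart, and van Bloemen Waanders contains the condition number $\kappa$ of $T$, and they asked whether this dependence can be weakened. We determine how far it can be weakened. One additional solve with $T$ per sample replaces $\kappa$ by $1+\sqrt\kappa/4$. For odd $d$, a total of $d$ additional products and solves replaces it by $1+\sqrt\kappa/(4d^2)$. No preconditioner or factorization is required. In sufficiently high dimension we prove a matching lower bound for all adaptive randomized algorithms.

## 1 Introduction

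Low-rank approximation is a standard tool for the large operators of inverse problems, model reduction, and sensitivity analysis. When a matrix $A$ discretizes such an operator, its error should be measured in the inner products of the underlying function spaces. These are represented by positive definite matrices $S$ and $T$, and the best approximation is obtained by truncating the $(S,T)$-GSVD of Van Loan [2].

This paper concerns the matrix-free setting, where only matrix-vector products (matvecs) with $A$, $A^\top$, the weights, and their inverses are available. Saibaba, Hart, and van Bloemen Waanders [1] apply $q$ steps of weighted subspace iteration to a standard Gaussian matrix. Their main theorem [1, Section 4.2] says that, with probability at least $1-\delta$, the computed basis $Q$ satisfies

$$\|A-QQ^\top SA\|_{T\to S}\le\big(1+\kappa_2(T)\,C_g^2\big)^{1/(4q+2)}\sigma_{k+1}.\tag{1}$$

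Here $k$ is the target rank, and $C_g$ depends only on the dimensions and on $\delta$. In [1, Section 6] they ask whether the dependence on $\kappa_2(T)$ can be reduced.

**Previous work.** The analysis behind (1) builds on Halko, Martinsson, and Tropp [3]. If a preconditioner $L$ is supplied, $\kappa_2(T)$ may be replaced by $\kappa_2(L^\top TL)$ [1, Section 4.3]. A change of variables turns the method into a randomized SVD with correlated Gaussian samples. Finer bounds for that method are due to Boullé and Townsend [4], Diouane et al. [5], and Persson, Boullé, and Kressner [6]. Such refinements cannot lower the worst-case exponent of $\kappa_2(T)$ in (1), by Proposition 1 below. Block Krylov methods [7, 8] improve the dependence on $q$.

Gaussian vectors are often sampled by approximating a matrix square root [9]. Druskin and Knizhnerman [10] used positive and negative powers of a matrix together to approximate its square root. The resulting convergence rate is governed by the fourth root of the condition number [10, 11]. Our sampler rests on this idea, although its degree is usually too low to approximate the square root.

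For unweighted problems, matvec lower bounds were proved by Simchowitz, El Alaoui, and Recht [12], Bakshi and Narayanan [13], and Zhang et al. [14]. Chewi et al. [15] showed how to reduce adaptive algorithms to Krylov methods; see also Zhou and Suzuki [16]. These lower bounds involve no weights.

**Contributions.** Write $\kappa$ for the condition number of $T$, and $r=2q+1$.

First, in Section 3, we construct a random starting matrix that costs $d$ matvecs with $T$ or $T^{-1}$ per column. For $d=1$ it is $G+\alpha T^{-1}G$, where $G$ is standard Gaussian.

Second, in Section 4.2, we prove (1) for this starting matrix with $\kappa$ replaced by an explicit number $K_d\le1+\sqrt\kappa/(4d^2)$. Already $d=1$ halves the exponent of $\kappa$, with no additional matvecs involving $A$.

Third, in Sections 4.3 and 4.4, we show that this trade-off is optimal. Allow $r$ rounds of $2k$ matvecs with $A$ and $A^\top$, and $d>r$ such rounds with the weights and their inverses. For large $n$, the best worst-case ratio of the error to $\sigma_{k+1}$ is

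$$\cosh\left(\frac{1}{2r}\left[\log\Big(\frac nk\Big(1+\frac{\sqrt\kappa}{d^2}\Big)\Big)+O(\log 2r)\right]\right).$$

A similar formula holds when only the total numbers of matvecs are limited.

## 2 Background and notation

We recall the GSVD in Section 2.1 and two Gaussian estimates in Section 2.2. Section 2.3 defines the algorithms covered by the lower bound. Arithmetic is exact throughout.

### 2.1 GSVD

Let $A\in\mathbb R^{m\times n}$, and let $S\in\mathbb R^{m\times m}$ and $T\in\mathbb R^{n\times n}$ be symmetric positive definite. Put $\|A\|_{T\to S}=\|S^{1/2}AT^{-1/2}\|_2$. The $(S,T)$-GSVD is

$$A=U\Sigma V^\top T,\qquad U^\top SU=I_m,\qquad V^\top TV=I_n.$$

The diagonal entries $\sigma_1\ge\sigma_2\ge\cdots$ of $\Sigma$ are the singular values of $S^{1/2}AT^{-1/2}$, and we set $\sigma_j=0$ for $j>\min\{m,n\}$. We partition $V=[V_k\ V_\perp]$ and $\Sigma=\operatorname{diag}(\Sigma_k,\Sigma_\perp)$. Let $\gamma_k=\sigma_{k+1}/\sigma_k$, with $0/0=0$.

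If $\Pi_Q$ is the $S$-orthogonal projector onto $\operatorname{range}(Q)$, we write

$$\operatorname{err}(Q)=\|A-\Pi_QA\|_{T\to S}.$$

When $Q^\top SQ=I$, this is the left side of (1). The Chebyshev polynomial of degree $j$ is denoted by $\mathcal T_j$.

### 2.2 Gaussian matrices

**Lemma 1.** Let $u>0$.

1. Let $G\in\mathbb R^{\nu\times s}$ be standard Gaussian. The event $\|G\|_2>\sqrt\nu+\sqrt s+u$ has probability at most $e^{-u^2/2}$. If $\nu\ge s$, so does the event $s_{\min}(G)<\sqrt\nu-\sqrt s-u$.
2. Let $G\in\mathbb R^{k\times\ell}$ be standard Gaussian, with $\ell=k+p$ and $p\ge0$. Then
$$\mathbb P\{\|G^\dagger\|_2\ge u\}\le\frac1{\sqrt{2\pi(p+1)}}\left(\frac{e\sqrt\ell}{(p+1)u}\right)^{p+1}.$$

Part 1 is [17, Theorem II.13]. Part 2 is [3, Proposition A.3] for $k\ge2$. For $k=1$ it follows from $\mathbb P\{\chi_\ell\le\epsilon\}\le\epsilon^\ell/(2^{\ell/2}\Gamma(\ell/2+1))$ and Stirling's inequality.

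We use the constant

$$C_g=\frac{e\sqrt\ell}{p+1}\left(\frac{2/\delta}{\sqrt{2\pi(p+1)}}\right)^{1/(p+1)}\left(\sqrt{n-k}+\sqrt\ell+\sqrt{2\log(2/\delta)}\right).$$

The constant in [1] is slightly larger, with $p$ in the first denominator.

### 2.3 Model of computation

An *$A$-matvec* is a product with $A$ or $A^\top$. A *weight matvec* is a product with $S$, $S^{-1}$, $T$, or $T^{-1}$. An algorithm submits batches of matvecs, called rounds, and finally returns a matrix $Q$. Its queries and its output may be any measurable functions of its internal randomness and the replies from earlier rounds. All other computation is free.

Suppose the algorithm uses at most $N_A$ $A$-matvecs and at most $N_W$ weight matvecs. For real $r,d\ge1$, it has *type $(r,d)$* at target rank $k$ if both of the following hold:

- $N_A\le rk$, or at most $r$ rounds contain $A$-matvecs.
- $N_W\le dk$, or at most $d$ rounds contain weight matvecs.

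This covers block algorithms as well as fully sequential ones.

## 3 Algorithms

Section 3.1 constructs the starting matrix, Section 3.2 describes the range finder, and Section 3.3 counts the matvecs.

### 3.1 Choice of $\Omega$

Suppose the spectrum of $T$ lies in $[\lambda_-,\lambda_+]$, where $0<\lambda_-<\lambda_+$. Put

$$\kappa=\frac{\lambda_+}{\lambda_-},\qquad\alpha=\sqrt{\lambda_-\lambda_+},\qquad\rho=\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1},\qquad\theta=-2\log\rho.$$

If $g$ is standard Gaussian, then $T^{1/2}g$ has covariance $T$. This is the origin of the condition number in (1). For $g+\alpha T^{-1}g$, the corresponding covariance is $T+2\alpha I+\alpha^2T^{-1}$, whose spectrum lies in $[4\alpha,\ \alpha(\sqrt\kappa+3)]$.

To go further, let $\zeta=(\kappa^{1/4}-\kappa^{-1/4})^2$. For odd $d\ge1$, define

$$x(t)=1-\frac{2(t-\alpha)^2}{\zeta\alpha t},\qquad f(t)=\Big(1+\frac\alpha t\Big)\prod_{j=1}^{(d-1)/2}\Big(x(t)-\cosh\Big(\theta+\frac{2\pi\mathrm ij}d\Big)\Big).\tag{2}$$

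Then $f(t)=\sum_jf_jt^j$, where $-(d+1)/2\le j\le(d-1)/2$.

> **Algorithm 1: Balanced random matrix.**
>
> 1. Draw independent standard Gaussian matrices $G,G'\in\mathbb R^{n\times\ell}$.
> 2. Return $\Omega=\sum_jT^j\big(\operatorname{Re}(f_j)\,G+\operatorname{Im}(f_j)\,G'\big)$. Apply Horner's rule separately to the positive and the negative powers.

All matvecs are real. The columns of $\Omega$ are independent centered Gaussian vectors with covariance $|f|^2(T)$.

### 3.2 Range finder

> **Algorithm 2: Weighted range finder.**
>
> 1. Compute an $S$-orthonormal basis $Q_0$ for $\operatorname{range}(A\Omega)$.
> 2. For $j=1,\dots,q$, compute a $T^{-1}$-orthonormal basis $Z$ for $\operatorname{range}(A^\top SQ_{j-1})$. Then compute an $S$-orthonormal basis $Q_j$ for $\operatorname{range}(AT^{-1}Z)$.
> 3. *Subspace iteration:* return $Q=Q_q$. *Block Krylov:* return an $S$-orthonormal basis $Q$ for the range of $[Q_0\ \cdots\ Q_q]$.

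The first variant is [1, Algorithm 2], and the second is the weighted form of the method in [7]. In both, $Q_j$ spans the range of

$$(AT^{-1}A^\top S)^jA\Omega=U(\Sigma\Sigma^\top)^j\Sigma V^\top T\Omega.\tag{3}$$

Stage 2 of [1, Algorithm 3] converts $QQ^\top SA$ to GSVD format.

### 3.3 Computational cost

A weighted QR factorization takes one round of matvecs with the weight. It also supplies the product of the weight with the new basis [1, Section 2.3]. Step 3 therefore needs no matvecs, and the counts are at most as follows.

| | $A$ | $A^\top$ | $S$ | $T$ | $T^{-1}$ |
|---|---|---|---|---|---|
| Algorithm 1 | 0 | 0 | 0 | $(d-1)\ell/2$ | $(d+1)\ell/2$ |
| Algorithm 2 | $(q+1)\ell$ | $q\ell$ | $(q+1)\ell$ | 0 | $q\ell$ |

Together the algorithms use $r=2q+1$ rounds of $A$-matvecs and $d+r$ rounds of weight matvecs.

**What if the spectral interval is unknown?** The power method with a single random vector finds $\|T\|_2$ and $\|T^{-1}\|_2$ within a factor of two. It takes $O(\log(n/\delta))$ matvecs and fails with probability at most $\delta$ [18]. This gives an interval with $\kappa\le4\kappa_2(T)$.

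Alternatively, one can start from the $2\ell$ columns $[G\ \ T^{-1}G]$. Their span contains the range of $G+\alpha T^{-1}G$ for every $\alpha$. The bounds below for $d=1$ then hold with $\kappa=\kappa_2(T)$, and no spectral information is used.

## 4 Analysis

We prove deterministic estimates in Section 4.1 and the improved error bound in Section 4.2. Section 4.3 contains the lower bound, and Section 4.4 compares the two.

### 4.1 Deterministic analysis

**Lemma 2.** On $[\lambda_-,\lambda_+]$, the function $t|f(t)|^2$ is positive, and the ratio of its maximum to its minimum is at most

$$K_d:=\left(\frac{1+\rho^{2d}}{1-\rho^{2d}}\right)^2\le\min\left\{\sqrt\kappa,\ 1+\frac{\sqrt\kappa}{4d^2}\right\}.\tag{4}$$

*Proof.* The numbers $\cosh(\theta+2\pi\mathrm ij/d)$, $0\le j<d$, are the $d$ distinct roots of $\cosh(d\theta)-\mathcal T_d$. The roots with indices $j$ and $d-j$ are conjugate. Since $\cosh\theta=1+8/\zeta$,

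$$\cosh\theta-x(t)=\frac{2t}{\zeta\alpha}\Big(1+\frac\alpha t\Big)^2.$$

Comparing with (2), we obtain

$$t|f(t)|^2=2^{-d}\zeta\alpha\,\big(\cosh(d\theta)-\mathcal T_d(x(t))\big),\qquad t>0.$$

On $[\lambda_-,\lambda_+]$ we have $|x(t)|\le1$. The ratio is therefore at most

$$\frac{\cosh(d\theta)+1}{\cosh(d\theta)-1}=\coth^2(d\theta/2)=K_d.$$

Now $K_d\le K_1=(\sqrt\kappa+2+1/\sqrt\kappa)/4\le\sqrt\kappa$. The other bound follows from $\coth^2u\le1+u^{-2}$ and $\theta=4\operatorname{artanh}(\kappa^{-1/4})\ge4\kappa^{-1/4}$. ∎

Define $\widehat\Omega_1=V_k^\top T\Omega$ and $\widehat\Omega_2=V_\perp^\top T\Omega$. In the next theorem, (5) is from [1, Section 4.1], and (6) is a Chebyshev estimate of the kind used in [7, 8]. One short argument gives both.

**Theorem 1.** Suppose $\widehat\Omega_1$ has rank $k$. Put $\tau=\|\widehat\Omega_2\widehat\Omega_1^\dagger\|_2$ and $r=2q+1$. Both variants of Algorithm 2 satisfy

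$$\operatorname{err}(Q)\le\min\left\{(1+\tau^2)^{1/(2r)},\ (1+\gamma_k^{4q}\tau^2)^{1/2}\right\}\sigma_{k+1}.\tag{5}$$

The block Krylov variant also satisfies

$$\operatorname{err}(Q)\le\cosh\big(r^{-1}\operatorname{arsinh}\tau\big)\,\sigma_{k+1}.\tag{6}$$

*Proof.* **Step 1. Using orthogonality.** The error is the largest value of $\|\Sigma^\top v\|_2$ over unit vectors $v$ orthogonal to $\operatorname{range}(U^\top SQ)$. It is zero if there is no such vector. Split $v$ into its first $k$ entries $v'$ and the remainder $v''$.

Let $\phi(s)=s^r$. For the block Krylov variant, also allow $\phi=\mathcal T_r$. We apply these odd polynomials to $\Sigma$ entrywise. By (3), $v^\top\phi(\Sigma)V^\top T\Omega=0$. Multiplying on the right by $\widehat\Omega_1^\dagger$ gives

$$\|\phi(\Sigma_k)v'\|_2\le\tau\,\|\phi(\Sigma_\perp)^\top v''\|_2.$$

If $\sigma_{k+1}=0$, the choice $\phi(s)=s^r$ shows that the error vanishes. Otherwise scale $A$ so that $\sigma_{k+1}=1$. Then $\|\phi(\Sigma_k)v'\|_2\le\tau$. With $\phi(s)=s^r$ we get $\|\Sigma_kv'\|_2\le\gamma_k^{2q}\tau$, which proves the second bound in (5).

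**Step 2. Using convexity.** The function $\psi(u)=\phi(\sqrt u)^2$ equals $u^r$ or $(1+\mathcal T_r(2u-1))/2$. It is increasing and convex on $[1,\infty)$, and $\psi(1)=1$. Put $u=\|\Sigma_kv'\|_2^2+\|v''\|_2^2$, so that $u\ge1$ and $u\ge\|\Sigma^\top v\|_2^2$. By Jensen's inequality,

$$\psi(u)\le\|\phi(\Sigma_k)v'\|_2^2+\|v''\|_2^2\le1+\tau^2.$$

Inverting $\psi$ gives the remaining bounds. ∎

### 4.2 Probabilistic analysis

**Theorem 2 (Upper bound).** Let $p\ge0$, $\ell=k+p\le\min\{m,n\}$, $q\ge0$, and $0<\delta<1$. Let $\Omega$ be generated by Algorithm 1 with odd $d$, and let $K_d\le1+\sqrt\kappa/(4d^2)$ be as in (4). With probability at least $1-\delta$, both variants of Algorithm 2 satisfy

$$\|A-QQ^\top SA\|_{T\to S}\le\min\left\{\big(1+K_dC_g^2\big)^{1/(4q+2)},\ \big(1+\gamma_k^{4q}K_dC_g^2\big)^{1/2}\right\}\sigma_{k+1},$$

and the block Krylov variant satisfies

$$\|A-QQ^\top SA\|_{T\to S}\le\cosh\left(\frac{\operatorname{arsinh}(\sqrt{K_d}\,C_g)}{2q+1}\right)\sigma_{k+1}.$$

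*Proof.* We pass from the covariance to the error as in [1, Section 4.3]. The columns of $V^\top T\Omega$ are independent Gaussian vectors with covariance

$$\Gamma=(T^{1/2}V)^\top\big(T\,|f|^2(T)\big)(T^{1/2}V).$$

The matrix $T^{1/2}V$ is orthogonal. By Lemma 2, the spectrum of $\Gamma$ lies in $[c,cK_d]$ for some $c>0$. The same is true of its diagonal blocks $\Gamma_1$ and $\Gamma_2$.

Write $\widehat\Omega_i=\Gamma_i^{1/2}G_i$, where each $G_i$ is standard Gaussian. Almost surely $\widehat\Omega_1$ has rank $k$ and $\widehat\Omega_1^\dagger=G_1^\dagger\Gamma_1^{-1/2}$. Hence

$$\tau\le\sqrt{K_d}\,\|G_2\|_2\,\|G_1^\dagger\|_2.$$

Apply each part of Lemma 1 with failure probability $\delta/2$. By a union bound, $\tau\le\sqrt{K_d}\,C_g$ with probability at least $1-\delta$. Theorem 1 completes the proof. ∎

The gap-dependent bound in [1, Section 4.2] is printed with $\gamma_k^{4q+2}$. The deterministic bound from which it is derived gives $\gamma_k^{4q}$, the power used here.

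The next example shows that the starting matrix had to be changed.

**Proposition 1.** Let $n\ge64\ell+1$, $\ell\ge k$, and $\kappa\ge1$. There is a problem with $\kappa_2(T)=\kappa$ for which subspace iteration from a standard Gaussian $\Omega$ has, with probability at least $1/2$,

$$\operatorname{err}(Q)\ge\frac1{\sqrt2}\left(\frac{\kappa(n-1)}{16\ell}\right)^{1/(4q+2)}\sigma_{k+1}.$$

*Proof.* Take $S=T=\operatorname{diag}(1,\kappa,\dots,\kappa)$ and $A=\operatorname{diag}(\sigma,1,\dots,1)$, where $\sigma^{2r}=\kappa(n-1)/(16\ell)$ and $r=2q+1$. Then $\sigma_{k+1}=1$, and $Q$ spans the range of $A^r\Omega$.

By Markov's inequality, the first row of $\Omega$ has norm at most $2\sqrt\ell$ with probability at least $3/4$. By Lemma 1, the matrix of the other rows has smallest singular value at least $\sqrt{n-1}/2$ with probability at least $1-e^{-2}$. On both events, every nonzero vector $A^r\Omega c$ makes an $S$-angle of at least $\pi/4$ with $\pm e_1$. Hence $\|(I-\Pi_Q)Ae_1\|_S\ge\sigma/\sqrt2$, while $\|e_1\|_T=1$. ∎

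### 4.3 A lower bound for all algorithms

The hard instance places the leading singular vectors in an eigenspace of $T$ at the middle of its spectrum. An algorithm must use weight matvecs to concentrate on this eigenspace, and $A$-matvecs to find the singular vectors inside it. We bound the two effects separately and multiply the bounds.

As in [12], determinants keep track of $k$ directions at once. For a real matrix $Z$ with $k$ columns, put

$$\operatorname{vol}Z=\det(Z^\top Z)^{1/k}.$$

We use three properties:

- $\operatorname{vol}Z\le\|Z\|_F^2/k$.
- If $Z^\top Z\preceq\beta\,Y^\top Y$, then $\operatorname{vol}Z\le\beta\operatorname{vol}Y$.
- $(\operatorname{vol}Z)^k$ is the sum of the squared $k\times k$ minors of $Z$.

The first lemma is a version of the reduction to Krylov methods in [15] and [16, Lemma 4.3]. It also records how the queries depend on one another.

**Lemma 3.** Fix finitely many diagonal matrices of the same order, and let $O$ be a Haar orthogonal matrix. Consider an algorithm whose internal randomness is independent of $O$. Suppose each of its matvecs is with a matrix $O\Lambda O^\top$, where $\Lambda$ is one of the fixed matrices.

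List its query vectors round by round, followed by its output columns, as $x_1,\dots,x_s$. Append zero columns so that $s$ is a fixed number. Let $\Lambda_j$ be the matrix used in query $j$. Write $j\prec i$ if $x_j$ belongs to an earlier round than $x_i$, where the output counts as the last round.

After adjoining independent random variables, there is a standard Gaussian matrix $G$ with $s$ columns such that, almost surely, the vectors $z_i=O^\top x_i$ satisfy

$$z_i=Gb_i+\sum_{j\prec i}c_{ji}\Lambda_jz_j\tag{7}$$

for some real coefficients $b_i,c_{ji}$. The coefficients may depend on $G$.

*Proof.* We expose $O$ gradually. In each round, first expose the vectors $z_i$ one at a time, and then the replies $O\Lambda_iz_i$. The *past* consists of the exposed vectors, the internal randomness, and the auxiliary variables used so far.

Each step exposes the image, under $O$ or $O^\top$, of a vector determined by the past. By induction and the invariance of Haar measure, $O$ is conditionally uniform among the orthogonal matrices that agree with the exposed pairs $(w,Ow)$.

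Consider the step that exposes $z_i$. Let $\mathcal W$ be the span of the vectors $w$ in the earlier pairs, and let $\Pi$ be its orthogonal projector. Draw a new independent standard Gaussian vector $g'$. If $x_i\in O\mathcal W$, put $g_i=g'$. Otherwise

$$u=(I-\Pi)z_i/\|(I-\Pi)z_i\|_2$$

is conditionally uniform on the unit sphere of $\mathcal W^\perp$, and we put $g_i=\Pi g'+\|(I-\Pi)g'\|_2\,u$.

In both cases $g_i$ is standard Gaussian given the past, so $G=[g_1\ \cdots\ g_s]$ is standard Gaussian. Also $z_i\in\mathcal W+\operatorname{span}\{g_i\}$ almost surely. The space $\mathcal W$ is spanned by the $z_j$ with $j<i$ and the $\Lambda_jz_j$ with $j\prec i$. Induction on $i$ gives (7). ∎

We apply Lemma 3 with $A=O\Lambda_AO^\top$ and $S=T=O\Lambda_TO^\top$. A *block with label $(a,t)$* is a set $\mathcal B$ of coordinates on which $\Lambda_A=aI$ and $\Lambda_T=tI$. On this block, $\Lambda_j$ acts as a scalar $\mu_j\in\{a,t,1/t\}$. Put $\mu_j=0$ for the output columns, and let $D=\operatorname{diag}(\mu_j)$.

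Let $B=[b_1\ \cdots\ b_s]$ and $C=(c_{ji})$, where $c_{ji}=0$ unless $j\prec i$. Then $C$ is strictly upper triangular. With $Z=[z_1\ \cdots\ z_s]$, the rows of (7) in $\mathcal B$ read $Z_{\mathcal B}=G_{\mathcal B}B+Z_{\mathcal B}DC$.

Any matrix $X$ with $k$ columns in $\operatorname{range}(Q)$ has the form $[x_1\ \cdots\ x_s]E$. Therefore

$$(O^\top X)_{\mathcal B}=G_{\mathcal B}F(a,t),\qquad F(a,t):=B(I-DC)^{-1}E.\tag{8}$$

The same function $F$ serves every block. It is a polynomial in $a$, $t$, and $1/t$. Its minors are controlled by the argument that bounds the McMillan degree of a transfer function [19].

**Lemma 4.** Suppose the algorithm has type $(r,d)$.

1. The $k\times k$ minors of $F$ have degree at most $rk$ in $a$.
2. For each real $a$, there is a real matrix polynomial $P$ with
$$P(t+2+1/t)=\frac{tF(a,t)+F(a,1/t)}{t+1}.\tag{9}$$
Its entries and its $k\times k$ minors have degree at most $dk$.

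*Proof.* We use two observations. First, expanding $(I-DC)^{-1}$ in its finite Neumann series shows that each monomial in an entry of $F$ contains at most one $\mu_j$ from each round. Second, since $\det(I-DC)=1$, every minor of $F$ has the form

$$\det\begin{bmatrix}I-DC&E'\\-B'&0\end{bmatrix},\tag{10}$$

where $B'$ consists of rows of $B$, and $E'$ of columns of $E$. Each $\mu_j$ occurs in only one row, so the minor has degree at most one in each $\mu_j$.

Part 1 follows from the first observation if the rounds are limited, and from the second if $N_A\le rk$.

For part 2, the numerator in (9) vanishes at $t=-1$, so the quotient is a Laurent polynomial. It is invariant under $t\mapsto1/t$, and is thus a polynomial in $t+2+1/t$. Degrees can be read from the growth as $t\to\infty$.

If at most $d$ rounds contain weight matvecs, the entries of (9) are $O(t^d)$, and the claim follows.

Suppose instead that $N_W\le dk$. The numerator in (9) has the same form as $F$ in (8), with $B$, $D$, $C$, $E$ replaced by

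$$[\,tB\ \ B\,],\qquad\operatorname{diag}\big(D(a,t),D(a,1/t)\big),\qquad\operatorname{diag}(C,C),\qquad\begin{bmatrix}E\\E\end{bmatrix}.$$

Each weight matvec contributes one diagonal entry $t$ and one diagonal entry $1/t$. By (10), a minor of order $j$ of the numerator is $O(t^{N_W+j})$. Dividing by $(t+1)^j$ shows that every minor of $P$, including each entry, has degree at most $N_W$. ∎

The next lemma limits the effect of the weight matvecs.

**Lemma 5.** Let $d\ge1$, $\sqrt\kappa>16d^2$, and $J=\lfloor dk\rfloor+1$. There are nodes $t_1,\dots,t_J\in(1,\sqrt\kappa)$ and weights $w_j>0$ with sum one, depending only on $\kappa,d,k$, with the following property. If $F$ satisfies part 2 of Lemma 4, then for every real $a$,

$$\operatorname{vol}F(a,1)\le\frac{72d^2}{k\sqrt\kappa}\sum_{j=1}^Jw_j\Big(t_j\|F(a,t_j)\|_F^2+t_j^{-1}\|F(a,1/t_j)\|_F^2\Big).$$

*Proof.* **Step 1. Choosing the nodes.** Put $y_+=\sqrt\kappa$ and $y_-=\sqrt\kappa/(4d^2)>4$. The function

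$$y(z)=\frac{y_++y_-}2-\frac{y_+-y_-}4\Big(z+\frac1z\Big)$$

maps the unit circle onto $[y_-,y_+]$. On $(0,1)$ it increases from $-\infty$ to $y_-$, and it vanishes at $z_0=(2d-1)/(2d+1)$. Thus $y(z_*)=4$ for some $z_*\in(z_0,1)$. Since $z_0^{-2d}$ decreases in $d$, we have $z_*^{-2d}\le9$.

Let $\omega$ be the image under $y$ of the Poisson measure for $z_*$ on the unit circle. It is a probability measure with support $[y_-,y_+]$. Let $y_j,w_j$ be its $J$-point Gauss quadrature rule, which is exact through degree $2J-1$. Define $t_j>1$ by $t_j+2+1/t_j=y_j$. Then $t_j<y_j\le\sqrt\kappa$.

**Step 2. Bounding the determinant.** Let $P$ be as in (9), so that $P(4)=F(a,1)$. The function $\Delta=\det(P^\top P)$ is a polynomial of degree at most $2\lfloor dk\rfloor$. Hence $z^{2\lfloor dk\rfloor}\Delta(y(z))$ is a polynomial in $z$, and the logarithm of its modulus is subharmonic. Poisson's inequality at $z_*$, followed by Jensen's inequality, gives

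$$\operatorname{vol}P(4)\le9\exp\int\log\operatorname{vol}P\,d\omega\le\frac9k\int\|P\|_F^2\,d\omega=\frac9k\sum_jw_j\|P(y_j)\|_F^2.$$

The last equality holds because $\|P\|_F^2$ has degree at most $2\lfloor dk\rfloor$.

**Step 3. Returning to $F$.** Since $\sqrt{y_j}=(t_j+1)/\sqrt{t_j}$, equation (9) gives

$$\sqrt{y_j}\,P(y_j)=t_j^{1/2}F(a,t_j)+t_j^{-1/2}F(a,1/t_j).$$

Therefore

$$\|P(y_j)\|_F^2\le\frac2{y_-}\Big(t_j\|F(a,t_j)\|_F^2+t_j^{-1}\|F(a,1/t_j)\|_F^2\Big).$$

The result follows because $18/y_-=72d^2/\sqrt\kappa$. ∎

The last lemma limits the effect of the $A$-matvecs.

**Lemma 6.** Let $r\ge1$, $M=2\lfloor rk\rfloor+k$, and $a_i=\cos(i\pi/M)$ for $0\le i\le M$. Let $F(a)$ be a real matrix polynomial with $k$ columns whose $k\times k$ minors have degree at most $rk$. For $\eta\ge2/r$,

$$\operatorname{vol}F(\cosh\eta)\le\frac{6r^2e^{2r\eta}}k\sum_{i=0}^M\operatorname{vol}F(a_i).$$

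*Proof.* Put $\sigma=\cosh\eta$ and $\beta=k^{-1}\sum_i\operatorname{vol}F(a_i)$. Let $\mathcal I$ index the $k$ largest values of $\operatorname{vol}F(a_i)$. All other values are at most $\beta$. The polynomial

$$R(a)=\det\big(F(a)^\top F(a)\big)\prod_{i\in\mathcal I}(a-a_i)$$

has degree at most $M$, and $|R(a_i)|\le(2\beta)^k$ at every node.

At $\sigma>1$, the $i$th Lagrange basis polynomial has sign $(-1)^i=\mathcal T_M(a_i)$. Interpolation thus gives

$$|R(\sigma)|\le(2\beta)^k\mathcal T_M(\sigma)\le(2\beta)^ke^{M\eta}.$$

Since $\sigma-a_i\ge\sigma-1$,

$$\operatorname{vol}F(\sigma)\le\frac{2\beta e^{(2r+1)\eta}}{\sigma-1}=\frac{4\beta e^{2r\eta}}{(1-e^{-\eta})^2}.$$

By concavity, $1-e^{-\eta}\ge(1-e^{-2})/r$. Finally, $4/(1-e^{-2})^2<6$. ∎

**Theorem 3 (Lower bound).** Let $\kappa\ge1$. Consider an algorithm with matvec budgets $N_A\ge1$ and $N_W$ that returns at most $L\ge k$ columns. Put $N=N_A+N_W+L$, and suppose the algorithm has type $(r,d)$ with $1\le r,d\le N$. Assume

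$$n\ge10^4\,rdk^2N,\qquad\Xi:=\frac{n\,(1+\sqrt\kappa/d^2)}{10^9\,r^5\,(N_A+L)}\ge1.$$

Then there are a symmetric $A\in\mathbb R^{n\times n}$ and weights $S=T$ with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$ such that $\sigma_{k+1}=1$ and, with probability at least $3/4$,

$$\operatorname{err}(Q)\ge\cosh\Big(\frac{\log\Xi}{2r}\Big).$$

*Proof.* Put

$$\Theta=1+\frac{\sqrt\kappa}{d^2},\qquad N'=N_A+L,\qquad\eta=\frac{4+\log\Xi}{2r}\ge\frac2r,\qquad\sigma=\cosh\eta.$$

**Step 1. Constructing the instance.** Take the nodes $a_i$ of Lemma 6. Their number is $h=M+1\le4rk$. Let $\nu=\lfloor n/(6h)\rfloor$. The assumption on $n$ gives

$$\nu\ge200N,\qquad\nu\ge\frac n{7h}\ge\frac n{28rk}.\tag{11}$$

If $\sqrt\kappa>16d^2$, take $t_j,w_j$ from Lemma 5. Otherwise put $J=0$. In either case $J\le2dk$. Define $\Lambda_A$ and $\Lambda_T$ by the following blocks, in this order.

| Block | Label $(a,t)$ | Size |
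|---|---|---|
| leading | $(\sigma,1)$ | $k$ |
| central, one for each $i$ | $(a_i,1)$ | $\nu$ |
| outer, two for each $(i,j)$ | $(a_i,t_j)$ and $(a_i,1/t_j)$ | $\max\{\lceil w_j\nu\rceil,\,200N\}$ each |

Their total size is at most

$$k+3h\nu+400hJN\le k+n/2+3200\,rdk^2N\le n.$$

Give the remaining coordinates the label $(0,1)$. Let $H$ be the union of the leading and central blocks.

Let $O'$ and $O_H$ be independent Haar orthogonal matrices of orders $n$ and $|H|$. Then $O=O'\operatorname{diag}(O_H,I)$ is also Haar. Set

$$A=O\Lambda_AO^\top,\qquad S=T=O\Lambda_TO^\top.$$

These matrices commute, so $S^{1/2}AT^{-1/2}=A$. Since $a_0=1$, we have $\sigma_{k+1}=1$.

**Step 2. Representing the output twice.** First apply Lemma 3 to $O$. This gives a Gaussian matrix $G$ with $N$ columns, and the representation (8).

Next regard $O'$ as part of the algorithm's internal randomness. Because $\Lambda_T$ is the identity on $H$, we have $T=O'\Lambda_TO'^\top$. The weight matvecs can then be computed without queries. Each $A$-matvec can be simulated by one matvec with $O_H\Lambda_HO_H^\top$, where $\Lambda_H$ is the restriction of $\Lambda_A$ to $H$.

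Let the simulated algorithm return $(O'^\top Q)_H$, and apply Lemma 3 to it with the rotation $O_H$. Note that $O_H^\top(O'^\top Q)_H=(O^\top Q)_H$. We obtain a Gaussian matrix $G'$ with only $N'$ columns, and for each $X$ as in (8) a matrix polynomial $F'$, such that

$$(O^\top X)_{\mathcal B}=G'_{\mathcal B}F'(a)\quad\text{for every block }\mathcal B\subset H\text{ with label }(a,1).\tag{12}$$

By Lemma 4, the $k\times k$ minors of $F'$ have degree at most $rk$. We do not need $G$ and $G'$ to be independent.

**Step 3. Controlling the Gaussian blocks.** Let $W$ be a central or outer block of $G$, or a central block of $G'$. It has $\nu_W\ge200N$ rows and at most $N$ columns. By Lemma 1 with $u=\sqrt{\nu_W}/4$,

$$\tfrac14\nu_WI\preceq W^\top W\preceq\tfrac94\nu_WI\tag{13}$$

except with probability $2e^{-6N}$. There are at most $h(2J+2)\le24N^4$ such blocks.

The leading block $G'_*$ of $G'$ has size $k\times N'$, with $k\le N'$. Hence $\|G'_*\|_2^2\le16N'$ except with probability $e^{-2N'}$.

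Since $N\ge N'\ge2$, all these estimates hold together with probability at least $3/4$. The rest of the argument takes place on this event.

**Step 4. Bounding the central blocks.** Let $X$ be any matrix with $k$ columns in $\operatorname{range}(Q)$ and $X^\top TX=I$. Denote the leading, central, and outer blocks of $O^\top X$ by $X_*$, $X_i$, and $X_{ij}^\pm$. Taking the trace of $X^\top TX$ gives

$$\sum_i\|X_i\|_F^2+\sum_{i,j}\Big(t_j\|X_{ij}^+\|_F^2+t_j^{-1}\|X_{ij}^-\|_F^2\Big)\le k.\tag{14}$$

We claim that

$$\sum_i\operatorname{vol}X_i\le700/\Theta.\tag{15}$$

If $\sqrt\kappa\le16d^2$, then $\Theta\le17$, and (14) bounds the sum by one.

Otherwise use (8), (13), and Lemma 5. Each outer block with index $j$ has at least $w_j\nu$ rows, so

$$\operatorname{vol}X_i\le\frac{9\nu}4\operatorname{vol}F(a_i,1)\le\frac{648d^2}{k\sqrt\kappa}\sum_j\Big(t_j\|X_{ij}^+\|_F^2+t_j^{-1}\|X_{ij}^-\|_F^2\Big).$$

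Sum over $i$ and apply (14). Since $d^2/\sqrt\kappa\le17/(16\Theta)$, this proves (15).

**Step 5. Bounding the leading block.** By (12) and Step 3,

$$\operatorname{vol}X_*\le16N'\operatorname{vol}F'(\sigma),\qquad\operatorname{vol}F'(a_i)\le\frac4\nu\operatorname{vol}X_i.$$

Combine these with Lemma 6, (11), and (15). Since $e^{2r\eta}=e^4\Xi$,

$$\operatorname{vol}X_*\le16N'\cdot\frac{6r^2e^4\Xi}k\cdot\frac{112\,rk}n\cdot\frac{700}\Theta=\frac{7\,526\,400\,e^4}{10^9\,r^2}\le\frac1{2r^2}.\tag{16}$$

**Step 6. Finding a missed direction.** Let $V_*$ consist of the first $k$ columns of $O$. Then $TV_*=V_*$ and $AV_*=\sigma V_*$. Let $\bar Q$ be a $T$-orthonormal basis for $\operatorname{range}(Q)$, so that $\|\Pi_QV_*c\|_T=\|\bar Q^\top V_*c\|_2$.

We claim that some unit vector $c$ has $\|\bar Q^\top V_*c\|_2^2\le1/(2r^2)$. This is clear if $\bar Q$ has fewer than $k$ columns. Otherwise let $X$ be $\bar Q$ times the $k$ leading right singular vectors of $V_*^\top\bar Q$. Then $X_*=V_*^\top X$ has the same $k$ singular values as $V_*^\top\bar Q$. The square of the smallest is at most $\operatorname{vol}X_*$, so (16) proves the claim.

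Apply $A-\Pi_QA$ to the $T$-unit vector $V_*c$. Using $1-u/2\ge e^{-u}$ on $[0,1]$, we get

$$\operatorname{err}(Q)\ge\sigma\sqrt{1-\frac1{2r^2}}\ge e^{-1/(2r^2)}\cosh\eta.$$

Since $\eta-1/r\ge1/r$,

$$\log\cosh\eta-\log\cosh(\eta-1/r)\ge\frac{\tanh(1/r)}r\ge\frac1{2r^2}.$$

Hence $\operatorname{err}(Q)\ge\cosh(\eta-1/r)\ge\cosh(\log\Xi/(2r))$.

This holds with probability at least $3/4$ over $O$ and the algorithm's randomness. By averaging, it holds with at least that probability for some fixed $O$. ∎

The theorem also covers algorithms that return an approximation of rank at most $L$, because projecting $A$ onto its range cannot increase the error. The algorithm may even know all the eigenvalues of $A$ and $T$. Since $S=T$ in the hard instance, working with $A^\top$, as suggested in [1, Section 3.3], does not avoid the bound.

### 4.4 The optimal error

Fix $\kappa>1$. Consider all $n\times n$ problems in which the spectra of $S$ and $T$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. For a given budget, let $\mathcal E$ be the infimum of the numbers $c$ for which some algorithm achieves $\operatorname{err}(Q)\le c\,\sigma_{k+1}$, with probability at least $1/2$, on every such problem.

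**Theorem 4.** Let $r\ge1$ be odd, let $d>r$ be an integer, and put $\Theta=1+\sqrt\kappa/d^2$.

1. Allow $r$ rounds of at most $2k$ $A$-matvecs, $d$ rounds of at most $2k$ weight matvecs, and $2rk$ output columns. If $n\ge4\cdot10^9\,r^6d^2k$, then
$$\mathcal E=\cosh\left(\frac{\log(n\Theta/k)+O(\log2r)}{2r}\right).$$
2. Allow $rk$ $A$-matvecs and $dk$ weight matvecs in any number of rounds, and $rk$ output columns. If $n\ge4\cdot10^9\,r^6d^2k^3$, then
$$\mathcal E=\cosh\left(\frac{\log(n\Theta)+O(\log2rk)}{2r}\right).$$

The implied constants are absolute.

*Proof.* For the upper bounds, let $d_0$ be the largest odd integer not exceeding $d-r$. Then $d\le d_0+r+1\le3rd_0$, so (4) gives $K_{d_0}\le3r^2\Theta$.

Run Algorithm 1 with parameter $d_0$, followed by the block Krylov variant with $2q+1=r$. Take $p=k$ in part 1 and $p=0$ in part 2. By Section 3.3, the budgets are respected. For $\delta=1/2$, we have $C_g^2=O(n/k)$ in part 1 and $C_g^2=O(nk)$ in part 2. Apply Theorem 2 and the inequality $\operatorname{arsinh}\tau\le\frac12\log(4+4\tau^2)$.

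For the lower bound in part 1, apply Theorem 3 with target rank one, $N_A=L=2rk$, and $N_W=2dk$. Then $N\le6dk$ and $\Xi=n\Theta/(4\cdot10^9r^6k)$. The resulting instance has $\sigma_{k+1}\le\sigma_2=1$.

In part 2, apply Theorem 3 with target rank $k$, $N_A=L=rk$, and $N_W=dk$. Then $N\le3dk$ and $\Xi=n\Theta/(2\cdot10^9r^6k)$.

In both cases the assumption on $n$ implies the hypotheses of Theorem 3. ∎

We note three consequences, all under the dimension assumptions of Theorem 4.

First, $\log(2r)/r$ is bounded. Part 1 therefore determines $\mathcal E$ up to absolute constant factors:

$$\mathcal E\asymp\left(\frac nk\Big(1+\frac{\sqrt\kappa}{d^2}\Big)\right)^{1/(4q+2)}.$$

By Theorem 2, subspace iteration started from Algorithm 1 attains this with only $2k$ output columns.

Second, for fixed budgets the optimal power of $\kappa$ is $1/(8q+4)$, half the power in (1). By part 2, choosing the matvecs sequentially does not lower it.

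Third, for fixed $q$, removing $\kappa$ from the error takes on the order of $\kappa^{1/4}$ rounds of weight matvecs.

## 5 Numerical Illustration

The table evaluates (4) for three of the condition numbers tested in [1, Section 5.1]. Each entry is the number that replaces $\kappa_2(T)$ in (1). These are values of the formula; no numerical experiments were run.

| $\kappa$ | $K_1$ | $K_3$ | $K_9$ |
|---|---|---|---|
| $10^4$ | $25.5$ | $3.45$ | $1.11$ |
| $10^7$ | $791$ | $88.5$ | $10.4$ |
| $10^{10}$ | $2.50\times10^4$ | $2.78\times10^3$ | $309$ |

## 6 Conclusions and Future Directions

We have replaced the condition number in the error bound for the randomized GSVD by $1+\sqrt\kappa/(4d^2)$, at a cost of $d$ weight matvecs per sample. We have also shown that, in high dimension, no matrix-free algorithm has a better worst-case trade-off, up to the terms specified in Theorem 4. This answers the question in [1] in the matvec model.

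Several questions remain. The lower bound needs $n$ to be polynomially larger than the budget, and we have not optimized that requirement or the constants. Products and solves with $T$ were charged equally, although solves usually cost more. Finally, for large $d$, a floating-point implementation of Algorithm 1 will need a better-conditioned representation of $f$ than its monomial coefficients.

## References

1. A. K. Saibaba, J. Hart, B. van Bloemen Waanders. Randomized algorithms for generalized singular value decomposition with application to sensitivity analysis. arXiv:2002.02812, 2020.
2. C. F. Van Loan. Generalizing the singular value decomposition. *SIAM J. Numer. Anal.* 13, 1976.
3. N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.
4. N. Boullé, A. Townsend. A generalization of the randomized singular value decomposition. arXiv:2105.13052, 2021.
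5. Y. Diouane, S. Gürol, A. Scotto Di Perrotolo, X. Vasseur. A general error analysis for randomized low-rank approximation methods. arXiv:2206.08793, 2022.
6. D. Persson, N. Boullé, D. Kressner. Randomized Nyström approximation of non-negative self-adjoint operators. arXiv:2404.00960, 2024.
7. C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*, 2015.
8. J. A. Tropp, R. J. Webber. Randomized algorithms for low-rank matrix approximation: design, analysis, and applications. arXiv:2306.12418, 2023.
9. E. Chow, Y. Saad. Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions. *SIAM J. Sci. Comput.* 36, 2014.
10. V. Druskin, L. Knizhnerman. Extended Krylov subspaces: approximation of the matrix square root and related functions. *SIAM J. Matrix Anal. Appl.* 19, 1998.
11. L. Knizhnerman, V. Simoncini. A new investigation of the extended Krylov subspace method for matrix function evaluations. *Numer. Linear Algebra Appl.* 17, 2010.
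12. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221, 2018.
13. A. Bakshi, S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. *FOCS*, 2023.
14. H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.
15. S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
16. H. Zhou, T. Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492, 2026.
17. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
18. J. D. Dixon. Estimating extremal eigenvalues and condition numbers of matrices. *SIAM J. Numer. Anal.* 20, 1983.
19. T. Kailath. *Linear Systems*. Prentice-Hall, 1980.
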